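# Parents Are Enough: A Short Proof of Back-Door Blocking with Partially Known Causal Graphs over Clusters of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing interventional fairness from a causal graph over *clusters of variables* requires cluster sets that block the back-door paths from the sensitive features. Chikahara (2026) builds such sets with a queue-based completion algorithm, and his main theorem states that every successful output blocks these paths. We give a proof of a few lines: any set containing the parent clusters blocks each back-door path at its first step. The conclusion holds for d-separation in the underlying graph. It also holds for the paper's arc-based separation rule, once one omitted case is restored. With that rule exactly as printed, we show that the theorem is false. We further prove that identification needs no completion, that completion can destroy identification, and that only one direction of the paper's characterization of parent sets holds.

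## 1 Introduction

A predictor is *interventionally fair* if intervening on sensitive features does not change the distribution of its output (Salimi et al., 2019). Checking this property requires causal knowledge, and data usually reveal only an equivalence class of causal graphs. Recent methods therefore work with a completed partially directed acyclic graph (CPDAG) (Li et al., 2024; Zuo et al., 2024).

Chikahara (2026), cited below as [C], moves this approach to *cluster CPDAGs*. His method lists candidate parent sets of the sensitive cluster [C, Theorem 3.5]. It keeps a candidate unchanged if none of its members occurs in a *connection mark* [C, Theorem 3.6], and otherwise enlarges it with a completion algorithm. The general guarantee, which we take as the main theorem, is that the output blocks every back-door path [C, Theorem 3.7]. The only earlier proof we know is the one in [C]. It follows the algorithm's queue by induction along a path, treats three types of triplets, and approximates sets of descendants.

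This leads to our question: *Does back-door blocking depend on anything beyond the first step of the path?*

It does not. Our **key contributions** are as follows:

- We prove that every superset of the parent clusters blocks all back-door paths (Theorem 3.2). This gives [C, Theorems 3.6 and 3.7] together, using only the fact that the algorithm never removes a cluster.
- We show that the uncompleted candidates already include a set that identifies the interventional distribution (Theorem 3.4).
- We show by counterexamples which statements of [C] cannot be proved (Section 4).

One qualification is necessary. The arc-based rule for d-separation printed in [C, Definition 3.4] omits a case in which a path is in fact blocked. We prove the main theorem for d-separation itself, and for the rule with this case added. Without that case the statement is false (Proposition 4.1).

## 2 Preliminaries

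### 2.1 Problem Setup

Let $D$ be a causal directed acyclic graph (DAG) over features $\boldsymbol X$, which are partitioned into clusters. One cluster $\boldsymbol A$ holds the discrete sensitive features. The prediction $\hat{\boldsymbol Y}$ is a function of $\boldsymbol X$ and independent noise. When conditioning, we identify a set of clusters with the set of its variables.

An interior node of a path is a *collider* if both of its path edges point into it. A set $\boldsymbol Z$ *blocks* a path in $D$ if it contains an interior non-collider, or if some collider has no descendant in $\boldsymbol Z$. Each node counts as its own descendant. A path that is not blocked is *active*.

### 2.2 Cluster Causal Graphs

We use the notions of Anand et al. (2023, 2025) as presented in [C].

**Cluster DAGs.** The graph $G$ has an edge $\boldsymbol U\to\boldsymbol V$ between distinct clusters whenever $D$ has an edge from $\boldsymbol U$ to $\boldsymbol V$. We write $\mathrm{pa}_G(\boldsymbol A)$ for the parent clusters of $\boldsymbol A$. A path in $D$ is *analogous* to a path $p$ in $G$ if it visits exactly the clusters of $p$, in order and without returning to an earlier one.

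**Definition 2.1.** A cluster set $\boldsymbol Z$ *d-separates* $p$ if it blocks every path analogous to $p$.

A *back-door path* is a path $\langle\boldsymbol A,\boldsymbol P,\boldsymbol Q,\dots\rangle$ with $\boldsymbol A\leftarrow\boldsymbol P$. As in the proofs of [C], we disregard the single edge $\boldsymbol A\leftarrow\boldsymbol P$, which ends inside the conditioning set. Paths to $\hat{\boldsymbol Y}$ are covered by adding it as a childless cluster.

**Independence Arcs.** Consider a two-edge path $\langle\boldsymbol U,\boldsymbol K,\boldsymbol V\rangle$, and delete any edges between $\boldsymbol U$ and $\boldsymbol V$. A *separator* is a set of other clusters that blocks all remaining paths in $D$ between $\boldsymbol U$ and $\boldsymbol V$. The *arc* of the triplet is $\mathsf{marg}$ if every separator contains $\boldsymbol K$, $\mathsf{cond}$ if none does, and $\mathsf{never}$ otherwise. Arcs may carry *connection marks* and *separation marks*, which name other clusters. Appendix A relates these conventions to those of [C].

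**Definition 2.2** (Printed rule; [C, Definition 3.4]). A path $p$ is declared separated by $\boldsymbol Z$ if one of its arcs, with middle cluster $\boldsymbol K$, satisfies one of the following:

- **(R1)** It is $\mathsf{marg}$, and either $\boldsymbol K\in\boldsymbol Z$ or it has a separation mark naming a cluster on $p$.
- **(R2)** It is $\mathsf{cond}$, and either $\boldsymbol Z$ avoids the descendants of $\boldsymbol K$ and the arc's connection marks, or it has a separation mark naming a cluster on $p$.
- **(R3)** It is $\mathsf{never}$, and it has no connection mark in $\boldsymbol Z$.

The omitted case is:

- **(R4)** It is $\mathsf{never}$, and $\boldsymbol K\in\boldsymbol Z$.

Lemma B.2 shows that (R4) always implies d-separation.

**Cluster CPDAGs.** A *cluster Markov equivalence class* (MEC) consists of the cluster DAGs whose underlying DAGs entail the same conditional independencies among clusters. Its CPDAG $\mathcal G$ has their common skeleton and their shared arcs. An edge of $\mathcal G$ is directed exactly when all members agree on its direction. Following [C, Definition A.6], $\mathcal G$ carries the marks of its members.

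## 3 Proposed Proof

### 3.1 Assumption and Proof Strategy

**Assumption 3.1.** The DAG $D$ has no unobserved confounders, and $G$ is acyclic.

These are the first two assumptions of [C]. Its third, faithfulness, serves to learn $\mathcal G$ from data and is not used in this section.

A connection mark warns that conditioning may open a collider hidden inside a cluster. The argument in [C] responds by looking further along the path for a place to block it. However, one conditioned non-collider blocks a path no matter how many colliders are open, and a back-door path meets such a node as soon as it leaves $\boldsymbol A$.

### 3.2 Back-Door Blocking

**Theorem 3.2.** *Let $G$ be a cluster DAG, and let $\boldsymbol Z$ be any cluster set containing $\mathrm{pa}_G(\boldsymbol A)$. Then:*

1. *$\boldsymbol Z$ d-separates every back-door path from $\boldsymbol A$.*
2. *The first arc of each such path satisfies (R1) or (R4). If that arc has no connection mark in $\boldsymbol Z$, it satisfies (R1) or (R3).*

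Appendix B contains the proofs. Both blocking theorems of [C] are special cases.

**Corollary 3.3** ([C, Theorems 3.6 and 3.7]). *Let $G$ be any member of the cluster MEC, and let $\boldsymbol Z^m=\mathrm{pa}_G(\boldsymbol A)$.*

1. *If no cluster of $\boldsymbol Z^m$ occurs in a connection mark of $\mathcal G$, then $\boldsymbol Z^m$ d-separates every back-door path from $\boldsymbol A$, and the printed rule certifies this.*
2. *If the completion algorithm returns $(\boldsymbol Z,\mathrm{OK})$ on input $\boldsymbol Z^m$, then $\boldsymbol Z$ d-separates every back-door path from $\boldsymbol A$, and the rule (R1)–(R4) certifies this.*

### 3.3 Adjustment without Completion

Let $\mathrm{sib}(\boldsymbol A)$ be the set of clusters joined to $\boldsymbol A$ by undirected edges of $\mathcal G$. Each *candidate* in [C] is the union of the parents of $\boldsymbol A$ in $\mathcal G$ and a set $S\subseteq\mathrm{sib}(\boldsymbol A)$ satisfying two conditions:

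- **(P1)** For all distinct non-adjacent $\boldsymbol U,\boldsymbol V\in S$, the arc of $\langle\boldsymbol U,\boldsymbol A,\boldsymbol V\rangle$ is $\mathsf{never}$.
- **(P2)** No directed path in $\mathcal G$ leads from $\mathrm{sib}(\boldsymbol A)\setminus S$ to $S$.

**Theorem 3.4.** *For each member $G$ of the cluster MEC, the set $\boldsymbol Z=\mathrm{pa}_G(\boldsymbol A)$ is a candidate. Suppose that $G$ is the true cluster DAG and that $\pi_{\boldsymbol a}(\boldsymbol Z):=\mathrm P(\boldsymbol A=\boldsymbol a\mid\boldsymbol Z)>0$ almost surely. Then, for every bounded measurable $\phi$,*

$$
\mathbb E[\phi(\hat{\boldsymbol Y})\mid do(\boldsymbol A=\boldsymbol a)]
=\mathbb E\left[\frac{\mathbf I(\boldsymbol A=\boldsymbol a)}{\pi_{\boldsymbol a}(\boldsymbol Z)}\,\phi(\hat{\boldsymbol Y})\right]
=\mathbb E_{\boldsymbol Z}\Bigl[\mathbb E[\phi(\hat{\boldsymbol Y})\mid\boldsymbol A=\boldsymbol a,\boldsymbol Z]\Bigr].
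\tag{1}
$$

Thus, at the population level, the largest unfairness over the uncompleted candidates is at least the true unfairness. Neither completion nor graph refinement is needed. Like the three theorems of [C], this result concerns one intervened cluster; we make no claim about the joint propensity score that [C] uses for admissible features.

## 4 Counterexamples

Each example below satisfies all three assumptions of [C].

**The Omitted Case.** Clause (R4) cannot be dropped from Corollary 3.3.

**Proposition 4.1.** *There is a four-cluster DAG on whose true parent set the completion algorithm returns $(\boldsymbol Z,\mathrm{OK})$, although some back-door path satisfies none of (R1)–(R3).*

The proof in [C] applies (R3) when the first parent $\boldsymbol P$ occurs in no connection mark. However, (R3) requires that the arc centered at $\boldsymbol P$ carry no mark in $\boldsymbol Z$, and such a mark may name a different parent.

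**Harmful Completion.** Completion can add descendants of $\boldsymbol A$, so blocking back-door paths does not make its output a valid adjustment set.

**Proposition 4.2.** *There are a cluster DAG and an unfair predictor such that completion succeeds on every candidate, and the right side of (1) is independent of $\boldsymbol a$ for every completed set.*

**Spurious Candidates.** According to [C, Theorem 3.5], (P1) and (P2) characterize the parent sets realized in the cluster MEC. Theorem 3.4 gives necessity, which is all that the worst-case guarantee uses. Sufficiency fails.

**Proposition 4.3.** *There is a four-cluster CPDAG with a candidate that is not the parent set of $\boldsymbol A$ in any member of its MEC.*

## 5 Related Work

**Adjustment under Graph Uncertainty.** The idea behind our proof is classical: parents block back-door paths and form an adjustment set (Pearl, 2009, Sections 3.2–3.3). Maathuis et al. (2009) apply it to each possible parent set in a CPDAG. Perković et al. (2017) and Fang and He (2020) incorporate background knowledge, and Li et al. (2024) use such enumeration for fairness. Perković et al. (2017, Example 4.8) also show that a local test can accept a parent set that forces a cycle. Proposition 4.3 exhibits a similar failure in a cluster CPDAG with no directed edges.

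**Cluster Causal Graphs.** Anand et al. (2023) prove that ordinary d-separation in a cluster DAG is sound for the underlying DAG; see also Wahl et al. (2024). Part 1 of Theorem 3.2 is an elementary special case, which we prove directly. Arcs and marks are due to Anand et al. (2025). Inspecting the first triplet is how [C] treats the unmarked case, and our argument for the necessity of (P1) and (P2) also follows [C]. What we add is the observation that the first step settles the marked case too, together with the counterexamples.

## 6 Conclusion

The back-door guarantee of [C] holds because every completed set contains the parent clusters. The parent clusters alone identify the interventional distribution, whereas their completion may not. An exact graphical description of the parent sets realized in a cluster MEC is left for future work.

# Supplementary Material

## A Background on Arcs, Marks, and Completion

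**Arcs.** In [C, Definition A.1], the label is read from one arbitrarily chosen separator $T$. It is $\mathsf{marg}$ if $\boldsymbol K\in T$. Otherwise it is $\mathsf{never}$ or $\mathsf{cond}$, according to whether or not $T\cup\{\boldsymbol K\}$ is a separator. Section 2.2 removes the dependence on this choice.

Our results apply equally to any choice for which $\mathsf{marg}$ implies a non-collider and $\mathsf{cond}$ implies a collider, as [C, Section 2.3] asserts. For our convention, this property is proved in Lemma B.1. All labels in our counterexamples also arise from [C, Definition A.1] by choosing suitable minimal separators.

**Marks.** A $\mathsf{never}$ or $\mathsf{cond}$ arc on $\langle\boldsymbol U,\boldsymbol K,\boldsymbol V\rangle$ has a connection mark naming a fourth cluster $\boldsymbol W$ if a path in $D$ from $\boldsymbol U$ through $\boldsymbol K$ to $\boldsymbol V$ has a collider in $\boldsymbol K$ with a child in $\boldsymbol W$. Separation marks only give additional ways to satisfy (R1) or (R2), and we will not need their definition.

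**Completion.** Algorithm 1 of [C] starts with $\boldsymbol Z=\boldsymbol Z^m$. It queues each pair $(\boldsymbol P,\boldsymbol Q)$ such that $\boldsymbol P\in\boldsymbol Z$ occurs in a connection mark and $\boldsymbol Q\ne\boldsymbol A$ is adjacent to $\boldsymbol P$. It processes each queued pair once, inspecting every triplet $\langle\boldsymbol P,\boldsymbol Q,\boldsymbol R\rangle$:

- At a $\mathsf{marg}$ or $\mathsf{never}$ arc, it adds $\boldsymbol Q$ to $\boldsymbol Z$.
- At a $\mathsf{never}$ arc with a connection mark in $\boldsymbol Z$, it also queues $(\boldsymbol Q,\boldsymbol R)$.
- At a $\mathsf{cond}$ arc, it runs a test that may abort.

A final pass repeats this procedure with $\boldsymbol Z$ held fixed. If neither pass aborts, the output is $(\boldsymbol Z,\mathrm{OK})$.

## B Proofs

### B.1 Theorem 3.2 and Corollary 3.3

#### B.1.1 Lemmas

Part 1 of the theorem needs no lemma. Lemma B.1 is used to express the result in terms of arcs, and Lemma B.2 only justifies adding (R4) to the rule.

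**Lemma B.1.** *A $\mathsf{marg}$ arc occurs only at a non-collider of $G$, and a $\mathsf{cond}$ arc only at a collider.*

*Proof.* Take $\langle\boldsymbol U,\boldsymbol K,\boldsymbol V\rangle$, and delete any edges between $\boldsymbol U$ and $\boldsymbol V$. The set $T=\mathrm{pa}(\boldsymbol U)\cup\mathrm{pa}(\boldsymbol V)$ contains $\boldsymbol K$ exactly when $\boldsymbol K$ is a non-collider. It therefore suffices to show that $T$ is a separator.

Otherwise, take a shortest active path from some $u\in\boldsymbol U$ to some $v\in\boldsymbol V$. Its interior is nonempty and avoids both clusters. It has the form $u\to\cdots\leftarrow v$, since a parent of an endpoint would block it. The collider nearest $u$ is a descendant of $u$ and has a descendant in $T$. By acyclicity of $G$, that descendant lies in a parent cluster of $\boldsymbol V$, so $\boldsymbol U$ is an ancestor of $\boldsymbol V$. By symmetry, $\boldsymbol V$ is an ancestor of $\boldsymbol U$, a contradiction. ∎

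**Lemma B.2.** *A path with an arc satisfying (R4) is d-separated by $\boldsymbol Z$.*

*Proof.* Let the triplet be $\langle\boldsymbol U,\boldsymbol K,\boldsymbol V\rangle$, with $\boldsymbol K\in\boldsymbol Z$. On an active analogous path, the nodes in $\boldsymbol K$ are consecutive and are all colliders, so there is exactly one. This gives $u\to k\leftarrow v$ with $u\in\boldsymbol U$, $k\in\boldsymbol K$, and $v\in\boldsymbol V$. Then no separator contains $\boldsymbol K$, so the arc is $\mathsf{cond}$, a contradiction. ∎

#### B.1.2 Proof

*Proof of Theorem 3.2.* Let $\langle\boldsymbol A,\boldsymbol P,\boldsymbol Q,\dots\rangle$ be a back-door path, so that $\boldsymbol P\to\boldsymbol A$ and $\boldsymbol P\in\boldsymbol Z$.

(1) An analogous path steps from some $a\in\boldsymbol A$ to some $v\in\boldsymbol P$ and then continues. Since $G$ is acyclic, this edge is $a\leftarrow v$. Hence $v$ is a conditioned non-collider, and the path is blocked.

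(2) The cluster $\boldsymbol P$ is a non-collider, so the first arc is not $\mathsf{cond}$ by Lemma B.1. If it is $\mathsf{marg}$, it satisfies (R1). If it is $\mathsf{never}$, it satisfies (R4), and also (R3) when it has no connection mark in $\boldsymbol Z$. ∎

*Proof of Corollary 3.3.* For part 1, apply the theorem to $\boldsymbol Z^m$. For part 2, the algorithm only adds clusters, so $\boldsymbol Z\supseteq\boldsymbol Z^m$ and the theorem applies again. ∎

### B.2 Theorem 3.4

*Proof.* Put $S=\mathrm{pa}_G(\boldsymbol A)\cap\mathrm{sib}(\boldsymbol A)$, and take distinct non-adjacent $\boldsymbol U,\boldsymbol V\in S$. The arc of $\langle\boldsymbol U,\boldsymbol A,\boldsymbol V\rangle$ depends only on the separators, so it is the same throughout the MEC. By Lemma B.1 it is not $\mathsf{marg}$. Nor is it $\mathsf{cond}$, since both edges would then point into $\boldsymbol A$ in every member. This proves (P1). A path violating (P2) would give a cycle $\boldsymbol A\to\boldsymbol V\to\cdots\to\boldsymbol U\to\boldsymbol A$ in $G$. Hence $\boldsymbol Z$ is a candidate.

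Now factorize the distribution along $D$. The product $f$ of the factors for the variables in $\boldsymbol A$ depends only on $\boldsymbol A$ and $\boldsymbol Z$. Let $\boldsymbol N\supseteq\boldsymbol Z$ be the set of non-descendants of $\boldsymbol A$ in $G$. Both $\boldsymbol N$ and $\boldsymbol N\cup\{\boldsymbol A\}$ are closed under taking parents, so the marginal of each is the product of its own factors. Therefore
$$
f(\boldsymbol a,\boldsymbol Z)=\mathrm P(\boldsymbol A=\boldsymbol a\mid\boldsymbol N)=\pi_{\boldsymbol a}(\boldsymbol Z).
$$
The intervention replaces $f$ by $\mathbf I(\boldsymbol A=\boldsymbol a)$ and leaves the other factors, and hence the law of $\boldsymbol Z$, unchanged. This gives the first equality in (1). Conditioning on $\boldsymbol Z$ gives the second. ∎

### B.3 Propositions 4.1–4.3

In each example, variables with the same letter form one cluster. We use binary variables with a strictly positive distribution whose conditional independencies are exactly those entailed by $D$. Such a distribution exists for every DAG (Meek, 1995).

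The faithfulness assumption of [C] requires every conditional independence among clusters to be certified by the printed rule. We check this at the end of each proof.

*Proof of Proposition 4.1.* Let $D$ have the edges
$$
a\leftarrow p_1\to p_2\leftarrow p_3\to q,\qquad p_2\to w_1,\qquad w_2\to a\to q .
$$
The order $\boldsymbol P,\boldsymbol W,\boldsymbol A,\boldsymbol Q$ is topological for $G$, and $\mathrm{pa}_G(\boldsymbol A)=\{\boldsymbol P,\boldsymbol W\}$.

No edge enters $\boldsymbol P$, so $\boldsymbol P$ occurs in no connection mark. The initial queue can therefore contain only $(\boldsymbol W,\boldsymbol P)$. The paths $w_1\leftarrow p_2\leftarrow p_1\to a$ and $w_1\leftarrow p_2\leftarrow p_3\to q$ show that $\langle\boldsymbol W,\boldsymbol P,\boldsymbol A\rangle$ and $\langle\boldsymbol W,\boldsymbol P,\boldsymbol Q\rangle$ are $\mathsf{marg}$. Thus the algorithm returns $(\{\boldsymbol P,\boldsymbol W\},\mathrm{OK})$.

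Consider the back-door path $\boldsymbol A\leftarrow\boldsymbol P\to\boldsymbol Q$. After deleting $a\to q$, both $\emptyset$ and $\{\boldsymbol P\}$ are separators, so its only arc is $\mathsf{never}$. This arc has the connection mark $\boldsymbol W$, because the collider $p_2$ has the child $w_1$. Hence none of (R1)–(R3) applies.

For faithfulness, the only non-adjacent clusters are $\boldsymbol W$ and $\boldsymbol Q$. The paths $w_1\leftarrow p_2\leftarrow p_3\to q$ and $w_2\to a\to q$ force their separator to be $\{\boldsymbol P,\boldsymbol A\}$. Given this set, (R1) applies to the first arc of each of $\langle\boldsymbol W,\boldsymbol P,\boldsymbol Q\rangle$, $\langle\boldsymbol W,\boldsymbol P,\boldsymbol A,\boldsymbol Q\rangle$, and $\langle\boldsymbol W,\boldsymbol A,\boldsymbol Q\rangle$. Clause (R3) applies to the last arc of the remaining path $\langle\boldsymbol W,\boldsymbol A,\boldsymbol P,\boldsymbol Q\rangle$. ∎

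*Proof of Proposition 4.2.* Let $D$ have the edges
$$
u\to k\leftarrow v,\qquad k\to p\to a\to q_2,\qquad p\to q_1\to r .
$$
The order $\boldsymbol U,\boldsymbol V,\boldsymbol K,\boldsymbol P,\boldsymbol A,\boldsymbol Q,\boldsymbol R$ is topological for $G$. The only collider in $D$ is $k$. The only connection mark therefore names $\boldsymbol P$, and it lies on the $\mathsf{cond}$ arc of $\langle\boldsymbol U,\boldsymbol K,\boldsymbol V\rangle$.

The triplets $\langle\boldsymbol U,\boldsymbol K,\boldsymbol P\rangle$ and $\langle\boldsymbol K,\boldsymbol P,\boldsymbol A\rangle$ are $\mathsf{marg}$. By Lemma B.1, every member of the MEC contains $\boldsymbol U\to\boldsymbol K\to\boldsymbol P\to\boldsymbol A$. So each candidate is $\{\boldsymbol P\}$ or $\{\boldsymbol P,\boldsymbol Q\}$.

On either input, the algorithm queues $(\boldsymbol P,\boldsymbol K)$ and $(\boldsymbol P,\boldsymbol Q)$. The triplets $\langle\boldsymbol P,\boldsymbol K,\boldsymbol U\rangle$, $\langle\boldsymbol P,\boldsymbol K,\boldsymbol V\rangle$, and $\langle\boldsymbol P,\boldsymbol Q,\boldsymbol R\rangle$ are $\mathsf{marg}$. The arc of $\langle\boldsymbol P,\boldsymbol Q,\boldsymbol A\rangle$, if recorded in $\mathcal G$, is an unmarked $\mathsf{never}$. The output is thus $(\{\boldsymbol K,\boldsymbol P,\boldsymbol Q\},\mathrm{OK})$.

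Take $\hat Y=q_2$. The completed set contains $q_2$, so the right side of (1) equals $\mathbb E[\phi(q_2)]$ for both values of $a$. Yet $\mathrm P(\hat Y=1\mid do(a))=\mathrm P(q_2=1\mid a)$ varies with $a$.

For faithfulness, take a cluster path that the printed rule leaves open. It avoids the unmarked $\mathsf{never}$ triplets $\langle\boldsymbol P,\boldsymbol Q,\boldsymbol A\rangle$ and $\langle\boldsymbol A,\boldsymbol Q,\boldsymbol R\rangle$, so it has an analogous path with one variable per cluster. The non-colliders of that path correspond to $\mathsf{marg}$ arcs and are therefore unconditioned. If $k$ is a collider on it, the failure of (R2) means that some descendant cluster of $\boldsymbol K$ is conditioned on. Every such cluster contains a descendant of $k$. Hence the analogous path is active, and its end clusters are dependent. ∎

*Proof of Proposition 4.3.* Let $D$ have the edges
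$$
a_1\to v\to b\to u_1,\qquad a_2\to u_2 ,
$$
and obtain $D'$ by reversing every edge. Neither DAG has a collider, so they entail the same independencies. Their cluster graphs are opposite acyclic orientations of the cycle $\boldsymbol A-\boldsymbol V-\boldsymbol B-\boldsymbol U-\boldsymbol A$. Every edge of $\mathcal G$ is therefore undirected, and $S=\{\boldsymbol U\}$ satisfies (P1) and (P2) vacuously.

Suppose a member of the MEC has this parent set, so that $\boldsymbol U\to\boldsymbol A\to\boldsymbol V$. Then $\boldsymbol U$ and $\boldsymbol A$ each have a child. The triplets $\langle\boldsymbol A,\boldsymbol V,\boldsymbol B\rangle$ and $\langle\boldsymbol V,\boldsymbol B,\boldsymbol U\rangle$ are $\mathsf{marg}$ throughout the MEC, so $\boldsymbol V$ and $\boldsymbol B$ each have a child by Lemma B.1. This is impossible, because a finite DAG has a childless node.

For faithfulness, the arcs centered at $\boldsymbol A$ and $\boldsymbol U$ are unmarked $\mathsf{never}$ arcs. A path left open by the printed rule is therefore a single edge, or a subpath of $\langle\boldsymbol A,\boldsymbol V,\boldsymbol B,\boldsymbol U\rangle$ with unconditioned interior. In both cases it has an active analogous path. ∎
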